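\documentclass[a4paper,11pt]{article}
\usepackage[margin=25truemm]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\epsilon}
\newcommand{\cD}{\mathcal D}
\newcommand{\sx}{\mathsf x}
\newcommand{\sy}{\mathsf y}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Cooperation and exploitation without equilibrium\\ under asymmetric information in the prisoner's dilemma game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cooperation and exploitation are usually explained as equilibria, which last because nobody gains by changing strategy. Simulations of learning in the iterated prisoner's dilemma have shown that a player who refers only to the opponent's actions can exploit a better informed player, and that both strategies oscillate meanwhile. It has been unclear whether the oscillation is essential, and which relationships a difference in information can support. Here we study coupled replicator learning with action errors and a small entropy bonus for exploration. If one player does not refer to their own actions and the other knows at least as much, then mutual defection is the only rest point, for all finite memory lengths. Nevertheless, we prove a folk theorem for attractors. We construct a sequence of such information structures, independent of the payoffs. In every prisoner's dilemma, for a large enough member of the sequence, small errors and still smaller exploration, each feasible and individually rational payoff pair is approximated by the time-averaged payoffs on an oscillating attractor. Thus the players can cooperate, or either can exploit the other, although no equilibrium does so. The effect requires that a player learn faster in situations that occur more often. If the informed player removes this dependence, and its extra information concerns only finitely many past rounds, every orbit converges to mutual defection. Finally, we find an attractor on which a reactive player exploits a memory-one player. This last result assumes supermodular payoffs with a large benefit, a narrow interval of exploration rates, and either large errors or a fast reactive learner.
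\end{abstract}

\section{Introduction}
Individuals who meet repeatedly form lasting relationships. Some help each other, and in others one side lives on the effort of the other. The individuals also differ in what they notice and remember, and they keep revising their behavior in the light of experience. Two questions follow. Which relationships can last between learners with different information? And does a lasting relationship have to be a state in which learning has come to rest?

The standard setting for these questions is the iterated prisoner's dilemma (PD). Each player cooperates (C) or defects (D), and the results CC, CD, DC and DD pay $R$, $S$, $T$ and $P$ to the player named first, with $T>R>P>S$. A reactive strategy refers to the opponent's last action, while a memory-one strategy refers to the last actions of both. Fujimoto and Kaneko \cite{FK2021}, continuing \cite{FK2019}, let each player improve a strategy by replicator dynamics within such a class. In their simulations the reactive player exploited the memory-one player, and the reverse did not occur. The strategies did not settle during the exploitation but followed Lotka--Volterra cycles. They attributed the outcome to the reference to one's own action, and asked what happens when more information is available.

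Equilibrium theory suggests that the extra information should be irrelevant. Against a fixed opponent, a memory longer than the opponent's brings no gain \cite{Press2012,Levinsky2020}, and a best reply to a player who watches only one's actions need not watch that player at all \cite{Glynatsi2024}. Equilibria that use such information rest on indifference. In several models with finite memory, small payoff perturbations remove them and leave an anti-folk theorem \cite{Bhaskar1998,BMM2008,Peski2012}. In the other direction, the folk theorem for learning of Ashkenazi-Golan et al.\ \cite{Ashkenazi2024} proves convergence to (essentially) strict equilibria, so it applies only when cooperative equilibria exist.

Cooperation away from equilibrium has been found in particular settings. These include populations of a few strategies with mutation or noise \cite{Imhof2005,Toupo2015}, and memoryless Q-learners whose payoff estimates for rarely used actions are out of date \cite{Banchio2022}. Differences in learning rates can also lead a population of reactive learners to a cooperative state \cite{Wolfe2026}. For zero-sum games, Fujimoto, Ariu and Abe \cite{FAA2023,FAA2024} showed that the oscillation of a memoryless player systematically changes the strategy of an opponent with memory. There, this effect leads to equilibrium. To our knowledge, no folk theorem has been obtained for gradient learners in a repeated game whose only rest point is mutual defection.

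In this study we prove such a theorem. We add two ingredients to the model of \cite{FK2021}: errors in actions, and an entropy bonus that represents exploration. The less informed player does not refer to their own actions. With a small positive bonus, mutual defection is then the only rest point (Theorem~\ref{T1}). It attracts every orbit if the informed player learns at the same speed in all situations and its extra information concerns boundedly many rounds (Theorem~\ref{T2}). In the model of \cite{FK2021}, however, the speed is proportional to how often a situation occurs. Our main result (Theorem~\ref{T3}) is that this dependence restores the whole folk theorem, with oscillating attractors in place of equilibria. It holds in every PD, for information structures that we construct, when errors and exploration are small. The same two players can then cooperate, or either can exploit the other. An attractor of this kind also occurs between the ordinary reactive and memory-one classes, in a restricted range of parameters (Theorem~\ref{T4}).

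We formulate the model in \S~\ref{S2}, and treat the rest points and the uniform-speed dynamics in \S~\ref{S3}. In \S~\ref{S4} we prove the folk theorem and explain its mechanism. In \S~\ref{S5} we return to the match between the reactive and memory-one classes.

\section{Formulation of the learning dynamics}
\label{S2}
\subsection{Classes and strategies}
We write $\bar z=1-z$ and shift the payoffs so that $P=0$. Put
\[
c_C=T-R,\qquad c_D=P-S,\qquad c=\min(c_C,c_D)>0 .
\]
A player receives $T$ whenever the opponent cooperates. A player who cooperates pays $c_C$ or $c_D$, according to the opponent's action.

The less informed player is X, and the better informed player is Y. Their actions are denoted by $a$ and $b$. A \emph{match} specifies what each of them refers to. The class of Y is a strongly connected finite automaton, whose state $s\in\mathcal S$ moves to $F(s,a,b)$ after each round. A strategy of Y gives a probability $y_s$ of choosing C in each state. The class of X is a partition of $\mathcal S$ into cells $I$, and a strategy of X gives one probability $x_I$ to each cell. Hence Y knows everything that X knows.

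\begin{definition}
X has \emph{no self-reference} if there are a surjection $\phi:\mathcal S\to\mathcal M$ and a map $G$ such that $\phi(F(s,a,b))=G(\phi(s),b)$, and the cell of $s$ is determined by $\phi(s)$. In that case Y has a \emph{finite surplus} of information if, for some $d$, any two states with the same value of $\phi$ are sent to the same state by every sequence of $d$ action pairs.
\end{definition}

For example, let Y refer to the last $n$ actions of both players, and let X refer to the last $m\le n$ actions of Y. Both conditions hold, with $\phi$ the last $m$ actions of Y and $d=n$. The case $m=n=1$ is the match between the reactive and memory-one classes.

\subsection{The repeated game}
Each chosen action is reversed, independently, with probability $\eps\in(0,1/2)$. Payoffs and states depend on the realized actions. With $\delta=1-2\eps$, a probability $z$ is realized as $\tilde z=\eps+\delta z$. The states form an irreducible Markov chain. Its stationary distribution is $\pi$, and $\pi_I=\sum_{s\in I}\pi_s$. The stationary payoffs of X and Y are $u$ and $v$. With the entropy $H(z)=-z\log z-\bar z\log\bar z$ and an exploration rate $\alpha\in[0,1]$, the players' objectives are
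\[
U=u+\alpha\sum_I\pi_IH(x_I),\qquad V=v+\alpha\sum_s\pi_sH(y_s).
\]

Let $r^Y_s$ be the expected payoff of Y in state $s$ plus $\alpha H(y_s)$. The relative values $w^Y$ are defined, up to a constant, by
\begin{equation}
V+w^Y(s)=r^Y_s+\mathbb E\,w^Y(F(s,a,b)).
\label{poisson}
\end{equation}
We define $w^X$ in the same way. The advantages of choosing C are
\begin{equation}
\begin{split}
A_s&=\delta\,\mathbb E_a\big[-c_a+w^Y(F(s,a,C))-w^Y(F(s,a,D))\big],\\
A^X_s&=\delta\,\mathbb E_b\big[-c_b+w^X(F(s,C,b))-w^X(F(s,D,b))\big],\qquad
A_I=\sum_{s\in I}\frac{\pi_s}{\pi_I}A^X_s .
\end{split}
\label{adv}
\end{equation}
Let $y'$ be another strategy, and let $\pi'$ be the stationary distribution of $(x,y')$. Averaging Eq.~(\ref{poisson}) over $\pi'$ gives the standard performance difference identity \cite{Kakade2002},
\begin{equation}
V(x,y')-V(x,y)=\sum_s\pi'_s\big[(y'_s-y_s)A_s+\alpha H(y'_s)-\alpha H(y_s)\big],
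\label{pdiff}
\end{equation}
where $A_s$ is evaluated at $(x,y)$. The analogous identity holds for X.

\subsection{Learning dynamics}
The players follow the coupled replicator equations
\[
\dot x_I=\kappa\,x_I\bar x_I\frac{\partial U}{\partial x_I},\qquad
\dot y_s=y_s\bar y_s\frac{\partial V}{\partial y_s},
\]
where $\kappa>0$ is the relative learning speed of X. For $\alpha=\eps=0$ and $\kappa=1$ this is the model of \cite{FK2021}. The entropy term corresponds to the memory loss of \cite{Sato2003}.

All strategies in the dynamics lie in the open cube. Let $i$ range over the cells of X and the states of Y, and let $\theta_i$ be the logit $\log(z/\bar z)$ of the corresponding probability. By Eq.~(\ref{pdiff}) and its analogue,
\begin{equation}
\dot\theta_i=\lambda_i(A_i-\alpha\theta_i),\qquad \lambda_I=\kappa\pi_I,\quad\lambda_s=\pi_s .
\label{dyn}
\end{equation}
The factor $\lambda_i$ is proportional to the amount of experience of situation $i$.

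Each $A_i$ is a linear combination of $T$, $c_C$, $c_D$ and the numbers $\alpha H(x_I)$, $\alpha H(y_s)$. The coefficients are smooth on the closed cube and depend only on the match and $\eps$. In particular, $|A_i|\le A_{\max}$ for a constant $A_{\max}$, and the $\lambda_i$ are bounded away from zero.

An \emph{oscillating attractor} is a compact, invariant, asymptotically stable set that contains a periodic orbit and no rest point. We obtain such sets as follows. Suppose that a compact convex subset of a hyperplane, transverse to the flow, is sent into its relative interior by the return map. Then the orbits through its maximal invariant subset form an oscillating attractor, and the periodic orbit is given by Brouwer's theorem.

\section{Conditions under which extra information is unused}
\label{S3}
\subsection{Mutual defection is the only rest point}
The first result adapts the purification argument of \cite{Bhaskar1998,BMM2008,Peski2012} to our classes. Exploration makes the best reply of Y unique, and the unique best reply ignores the actions of X.

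\begin{theorem}
\label{T1}
Suppose that X has no self-reference. There is $\alpha_1>0$, depending only on the match, $\eps$, $c_C$ and $c_D$, with the following property. For $0<\alpha\le\min(\alpha_1,1/T)$, Eq.~(\ref{dyn}) has exactly one rest point. All its probabilities $x_I$ and $y_s$ are at most $e^{-\delta c/(2\alpha)}$, and it is the only Nash equilibrium of the game with payoffs $U$ and $V$.
\end{theorem}

We call this rest point \emph{mutual defection}.

\begin{proof}
Fix $x$, and suppose that $A_s=\alpha\theta_s$ for all $s$. The bracket in Eq.~(\ref{pdiff}) is then $-\alpha$ times the Kullback--Leibler divergence of $y'_s$ from $y_s$. Hence $y$ is the unique maximizer of $V(x,\cdot)$.

Consider the same maximization on the automaton $\mathcal M$. A maximizer exists, and it is interior because $H$ has infinite slope at $0$ and $1$. It therefore satisfies the rest condition on $\mathcal M$. Its relative values, composed with $\phi$, solve Eq.~(\ref{poisson}) on $\mathcal S$, so it also satisfies the rest condition on $\mathcal S$. By uniqueness, at every rest point $y_s$ depends only on $\phi(s)$. Then $w^X$ also depends only on $\phi$. Since the action of X does not affect $\phi$, Eq.~(\ref{adv}) gives $A_I\le-\delta c$. Thus $x_I\le e^{-\delta c/\alpha}$.

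Let $\hat c=\eps c_C+\bar\eps c_D$. Against $x=0$ we have
\begin{equation}
v(0,y)=v(0,0)-\delta\hat c\sum_s\pi_sy_s ,
\label{alld}
\end{equation}
which is maximized only by $y=0$. At rest points $Tx_I\le\alpha^{-1}e^{-\delta c/\alpha}\to0$ as $\alpha\to0$. Hence $V(x,\cdot)-v(0,\cdot)\to0$ uniformly, and $y\to0$. At $x=y=0$ the rewards do not depend on the state, so $A_i=-\delta\hat c\le-\delta c$ there. Also, the coefficient of $T$ in $A_s$ vanishes whenever $x=0$. It follows that, for small $\alpha$, every rest point lies in
\[
\Omega=\{\theta:\ \theta_i\le-\delta c/(2\alpha)\ \text{for all }i\}.
\]
On $\Omega$ we have $A_i=-\delta\hat c+o(1)$ and $\partial A_i/\partial\theta_j=O(\alpha^{-1}e^{-\delta c/(2\alpha)})$, uniformly for $T\le1/\alpha$. So, for small $\alpha$, the map $\theta\mapsto A/\alpha$ sends $\Omega$ into itself and is a $1/2$-contraction in the maximum norm. Its unique fixed point is the unique rest point.

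Every Nash equilibrium is interior, again by the slope of $H$, and so is a rest point. At the rest point Y plays a best reply. So does X, because $U(\cdot,y)$ is a sum of concave functions of the $x_I$ when $y$ depends only on $\phi$.
\end{proof}

\subsection{Learning at uniform speed}
Suppose now that Y compensates for differences in experience, so that $\lambda_s=1$ in Eq.~(\ref{dyn}). This is the natural policy gradient \cite{Kakade2001}. It has the same rest points as before.

\begin{theorem}
\label{T2}
Suppose that X has no self-reference, Y has a finite surplus, and $\lambda_s=1$ for all $s$. For fixed payoffs, $\eps$ and $\kappa$, and all sufficiently small $\alpha>0$, every orbit converges to mutual defection.
\end{theorem}

\begin{proof}
Write $s\sim_ks'$ if $\phi(s)=\phi(s')$ and every sequence of $k$ action pairs sends $s$ and $s'$ to the same state. We claim that the differences of $\theta$, $w^Y$ and $w^X$ between such states tend to zero as $t\to\infty$. This is trivial for $k=0$. If $s\sim_ks'$, then $F(s,a,b)\sim_{k-1}F(s',a,b)$, and X acts in the same way at $s$ and $s'$. By induction $A_s-A_{s'}\to0$. Hence
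\begin{equation}
\frac{d}{dt}(\theta_s-\theta_{s'})=-\alpha(\theta_s-\theta_{s'})+o(1),
\label{forget}
\end{equation}
and $\theta_s-\theta_{s'}\to0$. Equation~(\ref{poisson}) gives the claim for the relative values.

Since $F(s,C,b)\sim_dF(s,D,b)$, we obtain $\limsup A_I\le-\delta c$. Thus $\theta_I\le-\delta c/(2\alpha)$ from some time on, and we consider only later times.

Let $\pi^0$ be the stationary distribution at $x=y=0$, and put $\Lambda=\sum_s\pi^0_s\log(1+e^{\theta_s})\ge0$. The value of $A_s$ differs by $O(\alpha)$ from its value at $x=0$, $\alpha=0$, and $-y_s\theta_s\le1$. Equation~(\ref{pdiff}) with $y'=0$ and Eq.~(\ref{alld}) therefore give
\[
\dot\Lambda=\sum_s\pi^0_sy_s(A_s-\alpha\theta_s)\le-k_0\max_sy_s+O(\alpha),
\]
with $k_0>0$ independent of $\alpha$. Hence $\max_sy_s=O(\alpha)$ at some time.

There is $y_0>0$, independent of small $\alpha$, such that $A_s\le-\frac34\delta c$ for all $s$ whenever $\max_sy_s\le y_0$. For small $\alpha$ the orbit enters this region and cannot leave it, so it eventually stays in $\Omega$. There $\dot\theta_i=\alpha\lambda_i(A_i/\alpha-\theta_i)$, where $A/\alpha$ is a contraction. The maximum-norm distance to the rest point thus decays exponentially.
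\end{proof}

\section{Emergence of relationships without equilibrium}
\label{S4}
\subsection{A folk theorem for attractors}
We return to Eq.~(\ref{dyn}) and define a match $\mathcal G_N$ for each $N\ge4$. The definition does not involve the payoffs.

A \emph{script} is a word $(a_1,b_1),\dots,(a_N,b_N)$ of action pairs with
\[
(a_1,b_1)=(C,C),\qquad(a_2,b_2)=(D,D),\qquad(a_N,b_N)=(C,D).
\]
The other $N-3$ letters are any numbers of $(C,C)$, $(C,D)$, $(D,C)$ and $(D,D)$, in this order. We number the scripts cyclically by $j=1,\dots,m$.

For each $j$, the automaton $\mathcal M$ has script states $(j,1),\dots,(j,N)$ and \emph{pause} states $(j,N+1),\dots,(j,N+N^2)$. Normally $(j,n)$ moves to $(j,n+1)$, while $(j,N)$ and the last pause state move to $(j,1)$. There are two exceptions, both caused by Y.
\begin{itemize}
\item If Y defects in a script state with $b_n=C$, the next state is $(j,N+1)$.
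\item If Y cooperates in $(j,2)$, the next state is $(j+1,2)$.
\end{itemize}
The automaton of Y has one more state $(j,1')$ for each script. It is a copy of $(j,1)$, and it is entered from $(j,N)$ in place of $(j,1)$ when X defects. Thus all that Y retains of the behavior of X is one action, for one round.

For each $j$, X has a cell $I_j$ consisting of the states of script $j$ with $a_n=C$, including $(j,1')$. All the remaining states form one cell $I_0$. Let $\phi$ identify $(j,1')$ with $(j,1)$. Then X has no self-reference, and Y has a finite surplus with $d=1$.

The scripts prescribe nothing to the players. They only determine which situations the players can tell apart.

\begin{theorem}
\label{T3}
Fix a PD, $\kappa>0$ and $\nu>0$. For every sufficiently large $N$, and every sufficiently small $\eps>0$ depending on $N$, there is $\alpha_0>0$ such that the following hold in $\mathcal G_N$.
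\begin{enumerate}
\item[(a)] For $0<\alpha\le\alpha_0$, mutual defection is the only rest point.
\item[(b)] Let $(u^*,v^*)$ be any point of the convex hull of $(R,R)$, $(T,S)$, $(S,T)$, $(P,P)$ with $u^*,v^*\ge P$. There is a nonempty open set of initial strategies, independent of $\alpha$, such that for every $0\le\alpha\le\alpha_0$ the orbits starting there do not converge, and
\begin{equation}
\limsup_{t\to\infty}\Big\|\frac1t\int_0^t(u,v)\,dt'-(u^*,v^*)\Big\|\le\nu .
\label{avg}
\end{equation}
\item[(c)] For $0<\alpha\le\alpha_0$, these orbits approach an oscillating attractor, and Eq.~(\ref{avg}) holds for every orbit on it.
\end{enumerate}
\end{theorem}

Part (a) follows from Theorem~\ref{T1}. We prove the other parts in the next two subsections.

Let $(u_j,v_j)$ be the mean payoffs of script $j$. Mix the target slightly with $(R,R)$ and round the frequencies of the four results. For large $N$ this gives a script within $\nu/2$ of the target with $u_j,v_j\ge\nu'$, where $\nu'>0$ depends only on $\nu$ and the payoffs. We fix such a script $j$. There are finitely many scripts, so the final choices of $\eps$ and $\alpha_0$ can be made for all targets at once.

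\subsection{Incentives of the players}
\label{S4-2}
In this subsection $\alpha=0$. We consider a square $Q$ in the boundary of the strategy cube, with coordinates
\[
p=x_{I_j},\qquad q=y_{(j,1')} .
\]
Here $p$ measures how faithfully X plays its part, and $q$ is the probability that Y forgives a defection. The other variables are fixed as follows. X defects in all other cells. Y defects in the pauses and plays $b_n$ in all other states, except that it cooperates in $(l,2)$ for $l\ne j$. Thus Y passes through the other scripts in order to return to script $j$. For each fixed variable, let $\sigma_i=1$ if its value is $1$, and $\sigma_i=-1$ if its value is $0$.

On $Q$, the state $(j,2)$ can be reached from every state even when $\eps=0$. Hence $\pi$, the payoffs, $A_s$ and $A^X_s$ are smooth in $(\eps,p,q)$ up to $\eps=0$. We first compute them at $\eps=0$.

Put $K=N^2+1$. Let $\gamma>0$ be the total cost of the cooperative actions of X in the script, and let $n_C\ge1$ be the number of cooperative actions of Y. Between two visits to $(j,2)$, the script is run once. With probability $\bar p\bar q$, there are also a round in which Y defects at $(j,1')$ and a pause, making $K$ extra rounds. Therefore, with $\cD=N+K\bar p\bar q$,
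\begin{equation}
u=\frac{Nu_j+\gamma\bar p-c_Dp\bar p\bar q}{\cD},\qquad
v=\frac{pNv_j-n_Cc_D\bar p+Tp\bar p\bar q}{\cD}.
\label{uv}
\end{equation}
Differentiation gives
\begin{align}
\partial_pu\big|_{q=1}&=-\gamma/N,\label{e1}\\
\cD^2\partial_pu\big|_{q=0}&=g(p):=KNu_j-N\gamma+c_D\big[N(1-2\bar p)-K\bar p^2\big],\label{e2}\\
\cD^2\partial_qv&=\bar p\,\big[K(pNv_j-n_Cc_D\bar p)-NTp\big].\label{e3}
\end{align}
Since $\gamma=O(N)$, we have $g(0)>0$ for large $N$. Moreover, $g$ is strictly increasing, so
\begin{equation}
\mu:=g(1)/g(0)>1 .
\label{mu}
\end{equation}
Since $\pi_{(j,1')}=\bar p/\cD$, Eq.~(\ref{e3}) shows that $A_{(j,1')}=Kv_j-T>0$ on the edge $p=1$. For $\eps>0$ this edge has $\pi_{(j,1')}=\eps\pi_{(j,N)}=\eps/N+O(\eps^2)$. Consequently, for small $\eps>0$,
\begin{equation}
\partial_pu<0\ \text{ on }q=1,\quad
\partial_qv<0\ \text{ on }p=0,\quad
\partial_pu>0\ \text{ on }q=0,\quad
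\partial_qv>0\ \text{ on }p=1 .
\label{edges}
\end{equation}

We next examine the fixed variables. Let $\hat\lambda_i>0$ be the minimum of $\lambda_i$ on the edge $p=1$. It depends on $\eps$ and may be very small.

\begin{lemma}
\label{L1}
For large $N$ there are $a_0,C_0>0$, independent of small $\eps>0$, such that each fixed variable satisfies one of the following.
\begin{enumerate}
\item[(i)] $\sigma_iA_i\ge2a_0$ on $Q$.
\item[(ii)] $\sigma_iA_i\ge2a_0$ on the edge $p=1$, while $|A_i|\le C_0$ and $\lambda_i\le C_0\hat\lambda_i$ on $Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
The action of X affects the next state only at the states $(l,N)$. For $l\ne j$, both players act identically in $(l,1)$ and $(l,1')$, so these states have the same relative values. Hence $A_I\le-\delta c$ for every cell other than $I_j$. The same bound holds for Y in the pauses and in the script states with $b_n=D$ and $n\ne2$, where its action does not affect the next state. These variables satisfy (i).

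For the other states of Y, take $\eps=0$ and $p=1$, so that $v=v_j$. We compare the sums of (payoff $-\,v_j$) along the two continuations until they meet.
\begin{itemize}
\item In a state of script $l$ with $b_n=C$, cooperation leads to $(l,2)$ within $N$ rounds. Defection leads there through $N^2$ rounds of payoff $0$ and two other rounds. Thus $A_s\ge N^2v_j-(N+2)(T-S)>0$.
\item In $(j,2)$, cooperation leads back to $(j,2)$ after $m$ rounds of payoff $S$. Thus $A_s=m(S-v_j)<0$.
\item In $(l,2)$ with $l\ne j$, defection leads back to $(l,2)$ after $N$ rounds in which X defects. Thus $A_s\ge Nv_j>0$.
\end{itemize}
Continuity in $\eps$ gives the two bounds on $A_i$ in (ii).

It remains to compare the rates. For each of these states except $(j,1)$, the ratio $\pi_s/\pi_{(j,2)}$ is the mean number of visits to $s$ between two visits to $(j,2)$. This number does not depend on $(p,q)$. Indeed, $p$ and $q$ affect the transitions only out of $(j,N)$ and $(j,1')$, and from there the chain visits only $(j,1)$, $(j,1')$ and pause states before $(j,2)$. Finally, for small $\eps$, we have $\pi_{(j,2)}\ge1/(2N+2K)$ on $Q$, and $\pi_{(j,1)}\ge1/(2N)$ on the edge $p=1$.
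\end{proof}

\subsection{Analysis of the oscillation}
Let $\xi$ and $\zeta$ be the logits of $p$ and $q$. For the other variables put $z_i=\sigma_i\theta_i$, so that the strategies are near $Q$ when all $z_i$ are large. We follow one revolution around $Q$. As in other studies of cycles near the boundary \cite{Gaunersdorfer1995,Biggar2026}, we use a piecewise linear limit.

\begin{lemma}
\label{L2}
There are constants $0<\beta_0\le\beta_1$, $c_1\in(0,1)$ and $C_1$, independent of $\eps$, such that for each small $\eps>0$ there are $M_0$ and $\ell_i>0$ with the following property. Suppose that an orbit starts from
\begin{equation}
\zeta=0,\qquad\xi=M\ge M_0,\qquad0\le\alpha M\le\beta_1,\qquad z_i\ge\ell_iM .
\label{section}
\end{equation}
Then it makes one revolution in the $(\xi,\zeta)$ plane and returns transversally to $\zeta=0$ with $\xi=M'$. Moreover:
\begin{enumerate}
\item[(i)] $M'\ge c_1M$ and $\alpha M'<\beta_1$, and $M'>M$ if $\alpha M\le\beta_0$.
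\item[(ii)] $z_i>\ell_iM'$ at the return.
\item[(iii)] The payoffs are within $C_1\eps$ of $(u_j,v_j)$, except during one interval. This interval has length at most $C_1\eps M$ and begins after time $c_1M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\beta_1$ such that $|A_{I_j}|\le\beta_1-1$ on $Q$ for $\alpha=0$ and all small $\eps$. This is possible because $\pi_{I_j}$ stays away from zero. The numbers $\ell_i$ are chosen in Step 3. Steps 1 and 2 apply as long as $z_i\ge\ell_iM/2$ for all $i$, and Step 3 shows that this holds throughout the revolution.

{\bf Step 1: the limit $M\to\infty$ at fixed $\eps$.} Divide $\xi$, $\zeta$ and time by $M$, and pass to a subsequence with $\alpha M\to\beta\in[0,\beta_1]$. The distance to $Q$ and the entropy terms in $A_i$ tend to zero. The rescaled paths are uniformly Lipschitz. In each open quadrant, any limit path solves
\begin{equation}
\dot\xi=\lambda_{I_j}(A_{I_j}-\beta\xi),\qquad
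\dot\zeta=\lambda_{(j,1')}(A_{(j,1')}-\beta\zeta),
\label{pl}
\end{equation}
with the coefficients of the corresponding vertex of $Q$.

Near a point of a half-axis, other than the origin, the strategies are near an edge of $Q$. By Eq.~(\ref{edges}), the coordinate that vanishes there has a velocity of fixed sign, bounded away from zero. So each half-axis is crossed transversally, without delay. The limit path from $(1,0)$ is therefore unique as long as it avoids the origin. It follows that the paths, the crossing times and the crossing points converge, uniformly in $\beta$.

{\bf Step 2: the limit path for small $\eps$.} Put
\[
f_1=\frac{\kappa\gamma}{N},\qquad f_4=\frac{\kappa g(1)}{N^2},\qquad
B=\frac{Kv_j-T}{N},\qquad E=Kn_Cc_D .
\]
Let $\lambda$ be the value of $\lambda_{I_j}$ at $\eps=0$ and $p=1$. By Eqs.~(\ref{e1})--(\ref{e3}), the path has the four phases below, with relative errors $O(\eps)$ in the coefficients.
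\begin{center}
\begin{tabular}{ccccl}
\hline
Phase & $(p,q)$ & $\dot\xi$ & $\dot\zeta$ & Behavior\\
\hline
1 & $(1,1)$ & $-f_1-\beta\lambda\xi$ & $\eps B$ & X complies, Y forgives\\
2 & $(0,1)$ & $-f_1$ & $-E/N^2$ & X defects, Y forgives\\
3 & $(0,0)$ & $\kappa g(0)/(N+K)^2$ & $-E/(N+K)^2$ & X defects, Y punishes\\
4 & $(1,0)$ & $f_4-\beta\lambda\xi$ & $\eps B$ & X complies, Y punishes\\
\hline
\end{tabular}
\end{center}
The omitted terms in $\beta$ are also of relative size $O(\eps)$. This is because, as we now see, $\zeta=O(\eps)$ throughout and $\xi=O(\eps)$ in phases 2 and 3.

To leading order in $\eps$, the phases end as follows. Phase 1 lasts for
\[
t_1=(\beta\lambda)^{-1}\log(1+\beta\lambda/f_1)
\]
and ends with $\zeta=\eps Bt_1$. Phase 2 ends with $\xi=-\eps Bt_1f_1N^2/E$. Phase 3 ends with $\zeta=-\eps Bt_1f_1N^2/(\kappa g(0))$. Both have duration $O(\eps)$. Phase 4 therefore lasts for $t_4=\mu f_1t_1/f_4$, and it ends with
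\[
\xi=\Phi(\beta):=f_4\,\frac{1-e^{-\beta\lambda t_4}}{\beta\lambda}.
\]
At $\beta=0$ these formulas are read as limits. The function $\Phi$ is positive and continuous on $[0,\beta_1]$, and $\Phi(0)=\mu>1$ by Eq.~(\ref{mu}). Choose $\beta_0$ such that $\Phi\ge(1+\mu)/2$ on $[0,\beta_0]$.

Taking $\eps$ small and then $M_0$ large, we obtain $c_1M\le M'\le C_2M$, with $c_1$ and $C_2\ge1$ independent of $\eps$. We also obtain $M'>M$ for $\alpha M\le\beta_0$. Near $Q$ we have $\dot\xi<0$ when $\alpha\xi\ge\beta_1-1/2$, and $\xi$ passes through zero, so $\alpha M'<\beta_1$. This proves (i).

After adjusting the constants, the times at which $\xi\le\eps M$ lie in an interval $\mathcal J$ of length at most $C_1\eps M$ that begins after time $c_1M$. Outside $\mathcal J$ we have $\bar p\le e^{-\eps M}$. On the edge $p=1$ the payoffs are $(u_j,v_j)+O(\eps)$. This proves (iii).

{\bf Step 3: the other variables.} These obey $\dot z_i=\lambda_i(\sigma_iA_i-\alpha z_i)$. Put $L_i=c_2\hat\lambda_iM$, where $c_2>0$ is independent of $\eps$ and satisfies
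\[
c_2(1+\kappa)\beta_1\le a_0/2,\qquad c_2\le a_0c_1/4 .
\]
Then $\alpha L_i\le a_0/2$. Put $\ell_i=c_2\hat\lambda_i/(4C_2)$.

For large $M_0$, Lemma~\ref{L1} gives $\dot z_i\ge\hat\lambda_ia_0/4$ whenever $z_i\le L_i$ and the time is outside $\mathcal J$. Thus $z_i\ge L_i$ at the beginning of $\mathcal J$. In case (i) of Lemma~\ref{L1}, $z_i$ cannot then fall below $L_i$. In case (ii), its speed below $L_i$ is $O(\hat\lambda_i)$, with a constant independent of $\eps$. So during $\mathcal J$ it falls at most $O(\hat\lambda_i\eps M)$ below $L_i$, which is less than $L_i/2$ for small $\eps$. After $\mathcal J$ it increases whenever it is below $L_i$.

Hence $z_i\ge\ell_iM$ throughout the revolution, and at the return $z_i\ge L_i/2>\ell_iM'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}(b) and (c)]
Take $\alpha_0\le c_1\beta_0/(2M_0)$, small enough also for part (a). If $\alpha M\le\beta_0$, then $M'>M\ge M_0$. Otherwise $M'\ge c_1M>c_1\beta_0/\alpha_0>M_0$. Thus the return map sends the set (\ref{section}) into its relative interior, and the orbit revolves forever. In particular, it does not converge.

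In every revolution, the exceptional interval of Lemma~\ref{L2}(iii) is preceded by an interval of length $c_1M$. So, up to any time, the exceptional fraction is at most $C_1\eps/c_1$. The running averages of the payoffs are therefore $(u_j,v_j)+O(\eps)$, which gives Eq.~(\ref{avg}) for small $\eps$.

For the open set, take a point with $\zeta=0$, $M_0<\xi<2M_0$ and $z_i>2\ell_iM_0$. There $\dot\zeta>0$. A small open set just before this point flows into the set (\ref{section}) for all small $\alpha\ge0$, and we decrease $\alpha_0$ accordingly.

For $\alpha>0$, add the constraints $\alpha z_i\le A_{\max}+1$ to (\ref{section}). The resulting set is compact and convex, and it is still mapped into its relative interior. It receives the open set if $\alpha_0$ is small enough. This gives the oscillating attractor.
\end{proof}

\subsection{Mechanism: an action is evidence about a changing strategy}
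At every moment, the states $(j,1)$ and $(j,1')$ offer Y the same advantage. Against any fixed strategy of X, it is pointless to distinguish them. If they are learned at equal speed, their difference decays as in Eq.~(\ref{forget}).

Under Eq.~(\ref{dyn}), however, the two states collect their experience at different times. While X complies, $(j,1')$ occurs only by error, and Y learns to forgive at the slow rate $O(\eps)$. Once Y forgives, X learns to defect. Then $(j,1')$ becomes frequent just when cooperation does not pay, and Y quickly learns to punish. This episode is too short to undo what Y has learned in the other states. Punishment restores the compliance of X, and the cycle starts again. The inequality $\mu>1$ prevents the cycle from dying out.

Thus the last action of X is useful to Y as evidence about the \emph{current} strategy of X. A related idea appears in belief-based equilibria \cite{Sekiguchi1997}, where a player randomizes over strategies at the outset, and in models where variation in a population maintains choosiness \cite{McNamara2008}. Here learning itself produces the variation.

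\section{The match between the reactive and memory-one classes}
\label{S5}
\subsection{Exploitation by the reactive player}
The matches $\mathcal G_N$ were designed to reach every payoff. We now show that the phenomenon also occurs in the match studied in \cite{FK2021}. X cooperates with probability $x_C$ or $x_D$, according to the last action of Y. The variables of Y are $y_{CC}$, $y_{CD}$, $y_{DC}$ and $y_{DD}$, with its own action written first.

\begin{theorem}
\label{T4}
Fix $0<c_C<c_D$, so that $T+S<R+P$. Fix $\eps\in(0,1/2)$ and $\kappa$ with
\begin{equation}
4\eps^2\kappa>(1+\eps)(1-2\eps).
\label{cond}
\end{equation}
For every sufficiently large $T$, there is an open interval of exploration rates $\alpha$, of order $T^{-2}$, for which the following hold. Mutual defection is the only rest point. There is an oscillating attractor on which, at all times,
\[
u=T/2+O(1),\qquad v=\eps T+O(1)\qquad(T\to\infty).
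\]
\end{theorem}

Mutual defection pays $\eps T+O(1)$ to each player. On the attractor, the reactive player therefore takes almost the whole gain. Condition (\ref{cond}) holds at any error rate if X learns fast enough. For $\kappa=1$ it means $\eps>1/3$.

\subsection{Detailed calculation}
The statement about rest points follows from Theorem~\ref{T1}. Put $\eta=1/T$, $k=\bar\eps/\eps$ and $\Gamma=c_D-c_C$. We work near the face
\[
x_D=0,\qquad y_{CC}=1,\qquad y_{DC}=y_{DD}=0 .
\]
Let $\xi$ and $\zeta$ now be the logits of $x_C$ and $y_{CD}$, and put
\[
r=\delta x_C,\qquad\rho=\delta\bar y_{CD},\qquad\sx=Tr\bar r,\qquad\sy=T\rho\bar\rho .
\]
We take $r,\rho=O(\eta)$. All estimates below are uniform for $\alpha=O(\eta^2)$ and for $(\sx,\sy)$ in a compact subset of the positive quadrant. We write $\mathcal E=\eta^2\log(1/\eta)$.

{\bf Step 1: dynamics on the face.} The actions of Y form a second-order Markov chain. After D, it cooperates with probability $\eps$. After the sequence DC, it cooperates with probability $m_1=\bar\eps\bar\rho$. After CC, it defects with probability $m_2=\eps+(\bar\eps-r)\rho$. The consecutive pairs CC, CD, DC, DD thus have frequencies $(m_1,m_2,m_2,km_2)/\cD$, where
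\[
\cD=2+k\rho-(1+1/\eps)r\rho .
\]
The cooperation rate of Y is $\chi=(1-r\rho)/\cD$, and that of X is $\eps+r\chi$. Moreover,
\[
\pi_{CC}=\eps\chi+rm_1/\cD,\qquad\pi_{CD}=\chi-\pi_{CC}=\bar\eps\bar r/\cD,
\]
\begin{equation}
u=T\chi-c_D(\eps+r\chi)+\Gamma\pi_{CC},\qquad
v=T(\eps+r\chi)-c_D\chi+\Gamma\pi_{CC}.
\label{uv2}
\end{equation}
Since $\chi=1/2+O(\eta)$, these are the payoffs stated in the theorem.

Direct differentiation gives $\cD^2\partial_r\chi=k\rho\bar\rho$ and $\cD^2\partial_\rho\chi=-k\bar r$. Multiply the vector field by $\cD^2/\delta$, and denote the new time derivative by a prime. In $\cD^2\partial_ru$, the terms without $T$ are independent of $r$ when $\rho=0$. In $\cD^2\partial_\rho v$, they are independent of $\rho$ when $r=0$. Expanding these terms to first order, we get
\begin{equation}
\xi'=\kappa k_1(\sy-\sy^*)+O(\mathcal E),\qquad
\zeta'=k_2(\sx-\sx^*)+O(\mathcal E),
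\label{lv}
\end{equation}
with constants
\[
k_1,k_2=k+O(\eta),\qquad\sx^*=\hat c+O(\eta),\qquad
\sy^*=2(\bar\eps c_C+\eps c_D)/k+O(\eta).
\]
Here $\sx$ is a function of $\xi$ alone, and $\sy$ is a function of $\zeta$ alone. Without the error terms, Eq.~(\ref{lv}) is Hamiltonian. Its Hamiltonian $\mathcal H$ is normalized to have minimum $0$ at the center. This system is $O(\eta)$-close to the Lotka--Volterra system
\[
(\log\sx)'=\kappa k(\sy-\sy^*),\qquad(\log\sy)'=-k(\sx-\sx^*).
\]

Let $\langle\cdot\rangle$ denote the time average on the closed orbit $\mathcal H=h$, whose period is $\tau(h)$. For any continuous function $f$,
\begin{equation}
\langle f(\sx)(\sy-\sy^*)\rangle=\langle f(\sy)(\sx-\sx^*)\rangle=0,
\label{mean}
\end{equation}
because the integrands are time derivatives. In the Lotka--Volterra limit, $\langle(\sx\sy)'\rangle=0$ then gives
\begin{equation}
\Var\sx/\sx^*=\kappa W(h),\qquad W(h):=\Var\sy/\sy^* .
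\label{var}
\end{equation}
The function $W$ is positive for $h>0$ and tends to $0$ as $h\to0$.

{\bf Step 2: a trapping annulus.} If $\cD$ is affine in a variable $z$, then $\partial_z(\cD^2\partial_z(n/\cD))=\cD\,\partial_z^2n$ for any function $n$. Here $\cD$ is affine in each of $r$ and $\rho$, and Eq.~(\ref{uv2}) gives $\partial_r^2(\cD u)=2c_D\rho$ and $\partial_\rho^2(\cD v)=0$. The entropy terms in $\cD U$ and $\cD V$ are $\alpha(1-r\rho)H(x_C)$ and $\alpha\bar\eps\bar rH(y_{CD})$. The full vector field on the face therefore has divergence
\[
\partial_\xi\xi'+\partial_\zeta\zeta'
=\cD\Big[2\kappa c_D\,r\rho\Big(1-\frac r\delta\Big)-\frac\alpha\delta(\kappa+\bar\eps\bar r)\Big]+O(\eta^2\mathcal E).
\]
Its first term equals
\[
4\kappa c_D\eta^2\sx\sy\Big[1-\frac{2\eps}{\delta}\eta\sx+\frac{1+\eps}{2\eps}\eta\sy\Big]+O(\eta^4),
\]
and its second term is affine in $(\sx,\sy)$ up to $O(\eta^4)$. By Eqs.~(\ref{mean}) and (\ref{var}),
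\begin{equation}
\langle\partial_\xi\xi'+\partial_\zeta\zeta'\rangle
=K_1(\alpha^*-\alpha)-K_2\eta^3W(h)+O(\eta^2\mathcal E).
\label{div}
\end{equation}
Here $\alpha^*>0$ is of exact order $\eta^2$ and does not depend on $h$, while
\[
K_1=\frac{2(\kappa+\bar\eps)}{\delta}+O(\eta),\qquad
K_2=4\kappa c_D\sx^*\sy^*\Big(\frac{2\eps\kappa}{\delta}-\frac{1+\eps}{2\eps}\Big).
\]
Condition (\ref{cond}) says that $K_2>0$.

Take the section $\sy=\sy^*$, $\sx>\sx^*$, and start at $\mathcal H=h>0$. Apply Green's theorem to the region bounded by one revolution and a segment of the section. The flux through the segment is $(1+o(1))$ times the change $\Delta\mathcal H$. The region differs from $\{\mathcal H<h\}$ by area $O(\mathcal E)$, and the divergence is $O(\eta^2)$. For $\alpha=\alpha^*-\omega\eta^3$ with $\omega$ bounded, Eq.~(\ref{div}) therefore gives
\[
\Delta\mathcal H=\eta^3\Big(\int_0^h\tau(h')\,[K_1\omega-K_2W(h')]\,dh'+o(1)\Big).
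\]
Choose $h_2>0$ small enough for Step 3. The integral is negative at $h_2$ for all $\omega$ in some compact interval of small positive numbers. For these $\omega$, it is positive at a sufficiently small $h_1\in(0,h_2)$. The planar return map is increasing. So it sends $[h_1,h_2]$ into its interior, with a margin of order $\eta^3$.

{\bf Step 3: the other four variables.} Let $z_i=\theta_i$ for $y_{CC}$, and $z_i=-\theta_i$ for $x_D$, $y_{DC}$ and $y_{DD}$. We require $z_i\ge\eta^{-1/2}$ on the section. While $z_i\ge\eta^{-1/2}/2$, the distance to the face is smaller than any power of $\eta$, and Steps 1 and 2 remain valid.

All advantages are $O(1)$, because the coefficient of $T$ vanishes at $r=\rho=0$. Hence $z_i$ moves at speed $O(1)$ while $z_i\le3\eta^{-1/2}$, and there $\alpha z_i=o(\eta)$. It thus suffices to show that a variable starting in $[\eta^{-1/2},2\eta^{-1/2}]$ increases over one revolution.

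The advantage of Y depends only on its own last action $b$. It equals $\delta[\tilde x_b\Delta_C+(1-\tilde x_b)\Delta_D]$, where $\Delta_a=-c_a+w^Y(Ca)-w^Y(Da)$. On the face, Eq.~(\ref{poisson}) gives $w^Y(DC)=w^Y(DD)$ and $w^Y(CC)-w^Y(CD)=O(\eta)$. Hence $\Delta_C-\Delta_D=\Gamma+O(\eta)$, and
\[
A_{CC}=A_{CD},\qquad A_{DC}=A_{DD}=A_{CD}-\delta\Gamma r+O(\eta^2).
\]
Expand $\pi_s/\pi_{CD}=e_s+\eta(e'_s\sx+e''_s\sy)+O(\eta^2)$, where $e_s>0$. The formulas of Step 1 give $e'_{CC}=1/\bar\eps$. Over one revolution,
\[
\oint d\zeta=\oint\sy\,d\zeta=0,\qquad\oint\sx\,d\zeta=k\tau\Var\sx+o(1).
\]
The changes of the logits are therefore
\begin{align*}
\Delta\theta_{CC}&=\eta\tau\,k\Var\sx/\bar\eps+o(\eta),\\
\Delta\theta_s&=\eta\tau\,\big[ke'_s\Var\sx-2\bar\eps e_s\Gamma\sx^*\big]+o(\eta)\qquad(s=DC,\ DD).
\end{align*}
The first is positive because $h\ge h_1$. The second is negative if $h_2$ is small.

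For X, put $\Delta^X_b=-c_b+w^X(bC)-w^X(bD)$. Then $\Delta^X_D=-c_D$ and $\Delta^X_C=O(1)$. Y cooperates with probability $\bar\eps+O(\eta)$ after its own C, and with probability $\eps$ after its own D. So the advantages in the two cells of X are
\[
A_C=\delta(\bar\eps\Delta^X_C-\eps c_D)+O(\eta),\qquad
A_D=\delta(\eps\Delta^X_C-\bar\eps c_D)=\frac{A_C}{k}-\frac{\delta^2c_D}{\bar\eps}+O(\eta).
\]
By Eq.~(\ref{lv}), $A_C=O(|\sy-\sy^*|)+o(1)$. Hence $A_D$ is negative and bounded away from zero if $h_2$ is small.

Consequently, the part of the section with $h_1\le\mathcal H\le h_2$ and $\eta^{-1/2}\le z_i\le(A_{\max}+1)/\alpha$ is mapped into its relative interior. It is a box in the logits. This proves Theorem~\ref{T4}. \qed

The formula for $\Delta\theta_{CC}$ displays the mechanism of \S~\ref{S4} again. Y learns to reward cooperation at a rate proportional to the \emph{variance} of the strategy of X. Without the oscillation, exploration would erase this reward.

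\section{Summary and discussion}
\label{S6}
We have asked which relationships can last between two learners when the less informed one does not refer to their own actions. With errors and a small positive amount of exploration, equilibrium analysis allows only mutual defection. The learning dynamics allow much more. In the matches $\mathcal G_N$, oscillating attractors approximate the whole set of feasible and individually rational payoffs. In particular, the ordering of information does not by itself decide who exploits whom.

Theorems~\ref{T2} and \ref{T3} apply to the same matches, with the same objectives and the same rest point. They differ only in whether Y learns faster in states that it visits more often. The weight of experience in \cite{FK2021}, which is present in the ordinary policy gradient, thus decides whether the shorter memory sets the terms of the game \cite{Press2012}. Banchio and Mantegazza \cite{Banchio2022} found a similar role for unequal learning rates across actions. Our players use exact gradients, their rates differ across states, and what they acquire is a rule of reward and punishment. For algorithmic collusion, this means that excluding all collusive equilibria need not exclude persistent collusion among gradient learners.

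The results have limits. The matches in Theorem~\ref{T3} are constructed, and we have not estimated the size of the basins or excluded further attractors. Theorem~\ref{T4} uses the ordinary classes, but the interval of exploration rates that we obtain has relative width of order $1/T$. It does not cover the payoffs $(5,3,1,0)$ or the other submodular games in which exploitation was observed in \cite{FK2021}. For a memory-$n$ player with $n\ge2$ against a reactive player, Theorems~\ref{T1} and \ref{T2} apply, but we do not know whether oscillating attractors exist. Theorem~\ref{T1} shows that any lasting cooperation or exploitation in that match, under weak exploration, would require strategies that never settle.

\end{document}
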